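# Hardness of Profile Inference, Revisited

Claude

*Autonomous unpublished manuscript*

Profile inference turns sampled execution counts into a nearby connected integer flow in a control-flow graph. He, Mestre, Pupyrev, Wang, and Yu proved that minimizing the $L_1$ cost of this correction is APX-hard, meaning that some constant approximation factor is unattainable unless P = NP. Their proof uses a gadget reduction and the inapproximability of the Traveling Salesman Problem.

We give a short proof that needs only the NP-completeness of Hamiltonian Path and gives every vertex weight one. It rules out *every* approximation factor unless P = NP, for all positive penalty coefficients. Two supplements concern instances with a positive optimum. On $N$-vertex instances of this kind, the factor $N^{1-\varepsilon}$ is NP-hard to achieve for every fixed $0<\varepsilon<1$. Moreover, if lowering a count is at least as expensive as raising it, the problem is APX-hard in the sense of approximation-preserving reductions.

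CCS Concepts: • **Theory of computation** → **Problems, reductions and completeness**; • **Software and its engineering** → *Compilers*.

Additional Key Words and Phrases: profile inference, connected flows, hardness of approximation

## 1 INTRODUCTION

An optimizing compiler makes better decisions when it knows how often each basic block runs. Sampling supplies these counts cheaply, but the numbers it reports need not describe any possible execution. *Profile inference* repairs them by finding the closest counts that some collection of executions could have produced.

He et al. [2022] model realizable counts as integer flows that are *connected*, in the sense that the flow reaches every executed block from the entry. Without connectivity, the best correction is a minimum-cost flow. With connectivity, their Theorem 3.1 states that the problem is APX-hard. We use the term as they define it: for some constant $\alpha>1$, a polynomial-time $\alpha$-approximation implies P = NP. This paper gives a simpler proof of that theorem.

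### 1.1 Main Challenges

Two features of the problem appear to call for an elaborate reduction.

- The sampled counts are not constraints. A flow may skip blocks or consist of many executions, so it need not resemble a tour.
- Inapproximability requires a multiplicative gap, which an NP-hardness reduction does not usually provide.

Both difficulties disappear when we ask whether the optimum is *zero*. A flow of cost zero matches every count, and an approximation algorithm must find such a flow whenever one exists.

### 1.2 Our Contributions

All results concern integer counts and fixed positive penalties for raising and lowering a count.

- We prove that no approximation factor is achievable in polynomial time unless P = NP, even when all weights equal one (Theorem 3.1). This alone implies the theorem of He et al.
- We show that the hardness persists when the optimum is positive: the factor $N^{1-\varepsilon}$ is NP-hard to achieve for every fixed $0<\varepsilon<1$ (Corollary 3.2).
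- For readers who define APX-hardness through reductions, we give a ratio-preserving reduction from graph-TSP, again with unit weights (Theorem 3.3). It assumes that the penalty for lowering a count is at least the penalty for raising it.

Section 2 reviews the earlier proof and the model, and Section 3 contains the proofs. Section 4 discusses related work, and Section 5 concludes.

## 2 THE PROFILE INFERENCE PROBLEM

### 2.1 The Earlier Approach and Its Limitations

The only previous proof known to us is that of He et al. [2022], who reduce from the path version of the Traveling Salesman Problem (TSP).

- The construction guesses the optimal TSP length $L$. It replaces each vertex by a four-vertex gadget with weights $0$ and $4L$, and attaches two paths of length $2L-1$.
- The analysis decomposes a flow into walks. Two exchange arguments exclude skipped vertices and multiple walks, and a calculation converts approximation ratios.
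- The gap is imported from the inapproximability of TSP [Papadimitriou and Vempala 2006], which rests on the PCP theorem. It excludes only factors close to one.

The proof in Section 3.1 uses none of these steps.

### 2.2 Optimization Model

An instance of the Profile Inference Problem (PIP) is a directed graph $G=(V,E)$ with weights $w:V\to\mathbb N=\{0,1,\dots\}$. The graph has a single source $s$, the *entry*. Its sinks, the *exits*, are reachable from $s$. The full model also allows vertices of unknown weight, and it uses branch probabilities to break ties. Our instances have no unknown weights, and their branch probabilities may be arbitrary.

**Constraints.** A solution is a function $f:V\cup E\to\mathbb N$. Call an edge $e$ *positive* if $f(e)>0$. We say that $f$ is a *valid flow* if it obeys two rules.

- *Conservation.* The count $f(v)$ equals the total count of the edges entering $v$, unless $v=s$. It also equals the total count of the edges leaving $v$, unless $v$ is an exit.
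- *Connectivity.* If $f(v)>0$, then the positive edges contain a path from $s$ to $v$ and a path from $v$ to an exit.

**Objective.** For fixed penalties $k_{inc},k_{dec}>0$, we seek a valid flow minimizing

$$cost_{L_1}(f,w)=\sum_{v\in V}\Big(k_{inc}\max\{f(v)-w(v),0\}+k_{dec}\max\{w(v)-f(v),0\}\Big).$$

An $\alpha$-approximation returns a valid flow whose cost is at most $\alpha$ times the optimum.

Integrality and positive penalties both belong to the setting of the original theorem. He et al. specify an $\mathbb N$-valued output in their Algorithm 1. Their hardness proof splits a flow into walks carrying one unit each, and it charges unit penalties.

To see why these conventions matter, discard the vertices that lie on no entry-to-exit walk, and let $g$ be a sum of such walks covering all remaining edges. If $k_{dec}=0$, the zero flow is optimal. If $k_{inc}=0$, a large multiple of $g$ is optimal. If real counts were allowed, adding a tiny multiple of $g$ would connect any flow at an arbitrarily small extra cost.

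## 3 THEORY

### 3.1 Connectivity

We use one external fact. Given a directed graph and distinct vertices $s$ and $t$, it is NP-complete to decide whether there is a *Hamiltonian* $s$-$t$ path, that is, one visiting every vertex exactly once [Garey and Johnson 1979, problem GT39].

**Theorem 3.1.** *Fix $k_{inc},k_{dec}>0$. Unless* P = NP, *there is no polynomial-time $\alpha$-approximation for PIP for any $\alpha\ge1$, even when all weights equal one. In particular, PIP is* APX*-hard.*

*Proof.* Let $(G,s,t)$ be an instance of Hamiltonian Path. Delete the edges entering $s$ or leaving $t$. We may assume that every vertex lies on an $s$-$t$ walk, since otherwise the answer is no. Then $s$ is the only source and $t$ is the only sink. Give every vertex weight one. We claim that a valid flow of cost zero exists if and only if $G$ has a Hamiltonian $s$-$t$ path.

One unit of flow along a Hamiltonian $s$-$t$ path is valid and has cost zero.

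Conversely, let $f$ be a valid flow of cost zero, so that $f(v)=1$ for all $v$. By connectivity, there is an $s$-$t$ path $P$ of positive edges. By conservation and integrality, each vertex has at most one outgoing positive edge, and $t$ has none. Hence no positive edge leaves $P$. By connectivity again, every vertex is reachable from $s$ along positive edges, so every vertex lies on $P$.

An $\alpha$-approximation returns a flow of cost zero exactly when the optimum is zero. It therefore decides Hamiltonian Path. □

The proof uses only that the cost is nonnegative and vanishes exactly when all counts match their weights. Thus it also applies to the quadratic objective of He et al. over valid flows, and to factors $\alpha$ that grow with the input.

This completes the new proof. The next two subsections are supplements.

### 3.2 Instances with a Positive Optimum

Some treatments of approximation require all solutions to have positive cost. Placing copies of the graph in series gives a large gap under this convention as well.

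**Corollary 3.2.** *Fix $k_{inc},k_{dec}>0$ and $0<\varepsilon<1$. Unless* P = NP, *PIP on $N$ vertices has no polynomial-time $N^{1-\varepsilon}$-approximation, even when all weights lie in $\{0,1\}$ and the optimum is positive.*

*Proof.* Let $G$ be the unit-weight instance from the proof of Theorem 3.1, and let $n$ be its number of vertices. Put $k=\min\{k_{inc},k_{dec}\}$. We may assume $n>2k_{inc}/k$, since instances of bounded size can be solved directly.

Take $m=n^{\lceil 2/\varepsilon\rceil}$ disjoint copies of $G$, with entries $s_i$ and exits $t_i$. Add the edges $(t_i,s_{i+1})$ for $1\le i<m$, and a new entry $s_0$ of weight zero with the edge $(s_0,s_1)$. Every valid flow has $f(s_0)=f(s_1)$. These two vertices have different weights, so the optimum is positive.

If $G$ has a Hamiltonian $s$-$t$ path, then sending one unit from $s_0$ along this path in every copy costs $k_{inc}$.

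Suppose that $G$ has no such path. A path can enter the $i$-th copy only at $s_i$ and leave it only at $t_i$, and it cannot return. Hence a valid flow restricts to a valid flow on each copy. By the claim in the proof of Theorem 3.1, each copy has a vertex whose count is not one. The total cost is therefore at least $km$.

Finally, $N=mn+1\le 2mn$ and $m^{\varepsilon}\ge n^2$, so

$$k_{inc}\,N^{1-\varepsilon}\;\le\; 2k_{inc}\,n\,m^{1-\varepsilon}\;\le\; 2k_{inc}\,m/n\;<\;km.$$

Thus an $N^{1-\varepsilon}$-approximation distinguishes the two cases. □

### 3.3 From Tours to Flows

APX-hardness is also commonly defined by requiring an approximation-preserving reduction from every problem in APX. Unit weights suffice for this version too.

A *tour* of a connected undirected graph is a closed walk that visits every vertex. The *graph-TSP* asks for a tour with the fewest edges, counted with repetition. It is APX-hard in the reduction sense [Grigni et al. 1995; Papadimitriou and Yannakakis 1993]; see also [Mömke and Svensson 2011]. We use this fact only in the present subsection.

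The assumption below covers the unit penalties in the proof of He et al., as well as their experimental values $k_{inc}=10$ and $k_{dec}=20$.

**Theorem 3.3.** *Fix $k_{dec}\ge k_{inc}>0$. There is a polynomial-time, ratio-preserving reduction from graph-TSP to PIP with unit weights and a positive optimum. Hence, for these penalties, PIP is* APX*-hard in the reduction sense.*

*Proof.* Scale the penalties so that $k_{inc}=1\le k_{dec}$. Let $H$ be a connected graph on a set $U$ of $n\ge2$ vertices, and pick $r\in U$. Replace each edge by two opposite directed edges. Add new vertices $s,t$ and edges $(s,r),(r,t)$, and give every vertex weight one.

*A tour of length $\ell$ yields a valid flow of cost $\ell-n+1$.* Walk from $s$ to $r$, around the tour, and on to $t$. Let $f$ count the occurrences of each vertex and edge. The vertices $s$ and $t$ occur once. The $n$ vertices of $U$ occur $\ell+1$ times in total, each at least once, which gives the stated cost.

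*A valid flow $f$ of cost $c$ yields, in polynomial time, a tour of length at most $c+n-1$.* If $c\ge n-1$, walk around a spanning tree in $2(n-1)$ steps. Otherwise all counts are at most $n$. Also $f$ is nonzero, since the zero flow costs at least $n+2$. Connectivity then gives $f(s)\ge1$.

Summing conservation over $U$ shows that $f(s,r)=f(r,t)$. Hence the edges inside $U$, taken with multiplicities $f$, enter and leave each vertex equally often. By connectivity, they connect $r$ to every vertex of $U$ with a positive count. An Euler tour of these edges, possibly of length zero, visits all such vertices and has length $\sum_{v\in U}f(v)-f(s)$.

Let $z$ be the number of vertices of $U$ with count zero. While some vertex is unvisited, connectedness of $H$ provides an unvisited vertex adjacent to a visited one, and we add it by a two-step detour. The resulting tour has length at most

$$\sum_{v\in U}f(v)+2z-1\;=\;\sum_{v\in U}\big(1+|f(v)-1|\big)-1\;\le\; n+c-1.$$

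Let $\tau\ge n$ be the length of a shortest tour. The two conversions show that the optimum of PIP is exactly $\tau-n+1\ge1$. An $\alpha$-approximate flow therefore yields a tour of length at most $\alpha(\tau-n+1)+n-1\le\alpha\tau$. □

The optimum of PIP here is at most $\tau$, and passing from a flow to a tour does not increase the additive error. So the construction is also an L-reduction with both constants equal to one.

## 4 RELATED WORK

Levin, Newman, and Haber [2008] introduced minimum-cost flows for correcting profiles. The connectivity rule for profiles, the hardness theorem, and the idea of deriving it from TSP are due to He et al. [2022]. Theorem 3.3 keeps that last idea and removes the gadgets.

The work closest to our main proof is that of Mannens et al. [2021] on Connected Flow, where vertex demands are hard constraints and costs lie on the edges. They observe that their problem generalizes TSP and its many-visits variant. The proof of their Theorem 1, a reduction from two disjoint paths, uses the fact that a connected flow with all in- and out-degrees equal to one is a single cycle. Our claim in Theorem 3.1 is the path form of this standard fact. Likewise, using Hamiltonicity to exclude every approximation factor goes back to the argument of Sahni and Gonzalez [1976] for general TSP.

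We claim neither idea as new. Our contribution is to observe that meeting unit demands is exactly the zero-cost case of PIP, so the two ideas already give the theorem of He et al. in a stronger form. The copying argument of Section 3.2 and the Euler tours and detours of Section 3.3 are also standard techniques.

## 5 DISCUSSION AND CONCLUSION

Profile inference is hard to approximate because it is already hard to recognize block counts that need no correction. If every block is reported to run once, checking the report is the Hamiltonian Path problem.

Our reductions use arbitrary graphs as control-flow graphs, so they do not conflict with the good behavior of flow-based heuristics on real programs. They also leave untouched the question, raised by He et al., of how hard PIP is on graphs of small treewidth.
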